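# Trap Invariants of Parametric Systems: A Short Proof of the Corrected Positivation–Dualization Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Iosif and Sifakis compute the trap invariant of a parametric component-based system in three steps. They translate a trap constraint into an automaton, read a positive WS1S formula off the automaton, and dualize that formula. We give a short proof that the result defines the trap invariant exactly, for any number of components and for both rendez-vous and broadcast interactions. Two of the printed definitions must first be corrected: the trap constraint must range over minimal interactions only, and the positive formula must read the last letter of its input. We show that the theorem fails if either correction is omitted. The proof observes that a marking falsifies the dual formula exactly when some accepting run avoids it. It uses no minimal traps, saturated automata, disjunctive normal forms or commutation lemmas.

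## 1 Introduction

A parametric system has one instance for each number $n$ of replicated components, and a safety proof must cover all these instances at once. The problem is undecidable [1], and its decidable cases restrict the architecture or the form of communication [3]. Outside these cases, one looks for invariants that are cheap to obtain. A classical source is the *traps* of a Petri net, which are sets of places that cannot lose their last token. The *trap invariant* requires a token in every initially marked trap.

Trap invariants were used for component-based systems of fixed size in [2], and for parametric cliques in [5]. Bozga, Iosif and Sifakis [6] extended them to rings and pipelines. Their main result [6, Theorem 2] is the equivalence

$$\mathit{TrapInv}(\mathcal N^n_{\mathcal S})\;\equiv\;\mathrm B_n\Big(\big((\mathit{Init}(\mathcal S)\wedge \mathit{Tr}(\Theta(\Gamma)))^{\oplus}\big)^{\sim}\Big)\qquad(n\ge1).\tag{1}$$

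Here $\Theta(\Gamma)$ is a constraint describing traps, and $\mathit{Tr}$ translates it into WS1S. The *positivation* $\oplus$ is defined through automata, $\sim$ is *dualization*, and the *booleanization* $\mathrm B_n$ expands quantifiers over $n$ indices.

The proof in [6], the only proof of (1) that we know, rests on eight lemmas. It first treats a fixed net by means of disjunctive normal forms. It then saturates the automaton, shows that saturation preserves minimal words, and deduces that $\oplus$ preserves minimal models. Finally, it commutes $\mathrm B_n$ with both operations in order to return to the fixed net.

Later work uses a different formula. Bozga, Esparza, Iosif, Sifakis and Welzel [4] transcribe the definition of the invariant, with a set quantifier ranging over traps. This approach is continued in [9] and generalized to regular transition systems in [10]. It is the most direct way to obtain *some* WS1S definition of the invariant. It does not involve positivation or dualization, and so does not establish (1).

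***Our Contribution.*** We prove (1), with the two corrections below, by asking when each side is *false*. The left side is false at a marking when an initially marked trap avoids that marking. The right side is false when an accepting run avoids it. Since the accepting runs spell out exactly the initially marked traps, the two conditions coincide.

This argument replaces Lemmas 2 and 6–9 of [6]. What remains of the original proof is a reading of the trap constraint (Lemma 1) and De Morgan's laws (Lemma 2), both proved here. The only outside result is the translation of WS1S into automata. It is needed to *define* $\oplus$, and our proof works for any automaton with the right language. The formula of [4] turns out to be a special case of the same argument (§4.2).

The corrections are as follows.

1. The transitions of the net in [6] are the *minimal* interactions, whereas the printed trap constraint ranges over all interactions. We add a first-order guard that selects the minimal ones. The guard is vacuous when no interaction strictly contains another.
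2. The printed formula for $\oplus$ stops the run one letter early. We let it read the last letter.

Neither correction restricts the class of systems, and (1) is false without either of them (§4.1).

Several ingredients are known. It is classical that the dual of a monotone Boolean function describes the sets meeting all its models [8], and this fact underlies [5, 6]. The fact that enlarging the letters of an automaton gives the upward closure of its language appears in [11, Lemma 2.4]. Apart from the guard, Lemma 1 corresponds to [4, Lemmas 1 and 2]. Lemma 2 merges [6, Lemmas 4 and 5].

***Running Example.*** Take the dining philosophers of [6], with $n\ge2$. A philosopher is waiting ($w$) or eating ($e$), a fork is free ($f$) or busy ($b$), and the initial states are $w$ and $f$. Philosopher $i$ takes forks $i$ and $(i+1)\bmod n$ in one step and releases them in one step. The set $\{(f,0),(e,0),(e,n-1)\}$ is an initially marked trap. Listing its states index by index gives the word $\{f,e\}\,\emptyset^{n-2}\,\{e\}$. The deadlock in which everybody waits and all forks are busy is the word $\{w,b\}^n$. The two words are disjoint at every position, so a run accepting the first one witnesses that the deadlock falsifies the right side of (1).

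## 2 Parametric Systems and Their Interactions

We use the model of [6]. A *component type* has finitely many ports and states, an initial state, and rules $s\xrightarrow{p}s'$, with at most one rule for each port $p$. A *system* $\mathcal S$ consists of $K\ge1$ component types and an interaction formula $\Gamma$. Different types share no ports or states. We write $\mathsf P$ for the set of all ports, $\mathsf S$ for the set of all states, and $s_0^1,\dots,s_0^K$ for the initial states.

The logic IL1S is first-order logic over $[n]=\{0,\dots,n-1\}$. It has the order $\le$, the successor $\mathrm{succ}(x)=(x+1)\bmod n$, and a unary *predicate* for each port and each state. A sentence over the state predicates is evaluated on a set $W\subseteq\mathsf S\times[n]$, by reading $s(i)$ as $(s,i)\in W$. Sentences over the port predicates are evaluated in the same way on subsets of $\mathsf P\times[n]$. A formula is *predicate-free* if it mentions no port or state.

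The formula $\Gamma$ is a finite disjunction of *clauses*

$$C=\exists\mathbf x.\ \varphi_C(\mathbf x)\wedge\bigwedge_{j=1}^{\ell}p_j(x_j)\wedge\bigwedge_{j=\ell+1}^{\ell+m}\forall z.\big(\psi_j(\mathbf x,z)\to p_j(z)\big),$$

where $\mathbf x=(x_1,\dots,x_\ell)$, the $p_j$ are ports, and $\varphi_C$ and the $\psi_j$ are predicate-free. The first $\ell$ ports form a rendez-vous, and the others receive a broadcast. We do not need the further syntactic restrictions that [6] places on clauses.

### 2.1 Petri Net Semantics

Fix $n\ge1$. A clause $C$ and a tuple $\mathbf u\in[n]^\ell$ satisfying $\varphi_C$ determine the *interaction*

$$I_C(\mathbf u)=\{(p_j,u_j)\mid j\le\ell\}\ \cup\ \{(p_j,i)\mid j>\ell \text{ and }\psi_j(\mathbf u,i)\}.$$

A set satisfies $\Gamma$ exactly when it includes an interaction. Hence the minimal models of $\Gamma$ are the interactions that are minimal under inclusion.

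The net $\mathcal N^n_{\mathcal S}$ has the places $\mathsf S\times[n]$, of which the places $(s_0^k,i)$ are initially marked. Its transitions are the minimal models of $\Gamma$. The preset and postset of an interaction $I$ are

$${}^\bullet I=\{(s,i)\mid (p,i)\in I,\ s\xrightarrow{p}s'\},\qquad I^\bullet=\{(s',i)\mid (p,i)\in I,\ s\xrightarrow{p}s'\}.$$

By a *marking* we mean an arbitrary set $M$ of places. We write $\overline M$ for its complement in $\mathsf S\times[n]$. Places also serve as propositional variables, so markings are the same as Boolean valuations.

## 3 Deriving Trap Invariants

A set $W$ of places is a *trap* if, whenever it meets the preset of a transition, it also meets the postset. It is an *initially marked trap* (IMT) if it also contains an initially marked place. The trap invariant is the propositional formula

$$\mathit{TrapInv}(\mathcal N^n_{\mathcal S})=\bigwedge_{W\text{ an IMT}}\ \bigvee_{(s,i)\in W}(s,i).$$

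We now define the right side of (1), from the inside out. For a rule $s\xrightarrow{p}s'$, let ${}^\bullet p(x)$ and $p^\bullet(x)$ stand for $s(x)$ and $s'(x)$. If $p$ has no rule, both stand for $\bot$. For a clause $C$, put

$$\mathit{pre}_C(\mathbf x)=\bigvee_{j\le\ell}{}^\bullet p_j(x_j)\ \vee\ \bigvee_{j>\ell}\exists z.\big(\psi_j(\mathbf x,z)\wedge{}^\bullet p_j(z)\big),$$

and define $\mathit{post}_C$ in the same way from the $p_j^\bullet$. Then let $\mathit{Init}(\mathcal S)=\exists x.\bigvee_k s_0^k(x)$ and

$$\Theta(\Gamma)=\bigwedge_C\forall\mathbf x.\ \big(\varphi_C(\mathbf x)\wedge\mathit{min}_C(\mathbf x)\wedge\mathit{pre}_C(\mathbf x)\big)\to\mathit{post}_C(\mathbf x).\tag{2}$$

This is the trap constraint of [6] with our first correction, the guard

$$\mathit{min}_C(\mathbf x)=\bigwedge_{D}\neg\exists\mathbf y.\ \big(\varphi_D(\mathbf y)\wedge I_D(\mathbf y)\subsetneq I_C(\mathbf x)\big),$$

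where $D$ ranges over the clauses. The guard is a predicate-free IL1S formula. Indeed, there are finitely many ports $p$, and the membership $(p,z)\in I_C(\mathbf x)$ is expressed by

$$\bigvee_{j\le\ell,\ p_j=p}z=x_j\ \vee\bigvee_{j>\ell,\ p_j=p}\psi_j(\mathbf x,z).$$

### 3.1 From IL1S to Propositional Logic

The logic WS1S is also interpreted over $[n]$. It adds quantified set variables and the constant $0$, and its successor satisfies $\mathrm{succ}(n-1)=n-1$ instead of wrapping around.

The translation $\mathit{Tr}$ compensates for this difference. Given an IL1S sentence, first name its subterms by fresh quantified variables, so that $\mathrm{succ}$ occurs only in atoms $\mathrm{succ}(x)=y$. Replace each such atom by

$$(x<\xi\wedge\mathrm{succ}(x)=y)\vee(x=\xi\wedge y=0),\tag{3}$$

where $\xi$ is fresh. If $\chi$ is the resulting formula, the translation is $\exists\xi.\,(\forall y.\,y\le\xi)\wedge\chi$.

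**Lemma 1.** *A set $W\subseteq\mathsf S\times[n]$ satisfies $\mathit{Init}(\mathcal S)\wedge\mathit{Tr}(\Theta(\Gamma))$ if and only if it is an IMT of $\mathcal N^n_{\mathcal S}$.*

*Proof.* The variable $\xi$ must equal $n-1$, so (3) says that $y=(x+1)\bmod n$. Hence $\mathit{Tr}$ does not change the models of a sentence.

The interactions $I_C(\mathbf u)$ with $\mathbf u$ satisfying $\varphi_C\wedge\mathit{min}_C$ are exactly the transitions. The formulae $\mathit{pre}_C(\mathbf u)$ and $\mathit{post}_C(\mathbf u)$ say that $W$ meets ${}^\bullet I_C(\mathbf u)$ and $I_C(\mathbf u)^\bullet$, respectively. Thus (2) says that $W$ is a trap. Finally, $\mathit{Init}(\mathcal S)$ says that $W$ contains an initially marked place. ∎

The *dual* $\psi^\sim$ of a WS1S formula is obtained from its negation normal form. One exchanges $\wedge$ with $\vee$, exchanges $\exists$ with $\forall$, and negates every predicate-free literal, including those on set variables. The literals $s(t)$ and $\neg s(t)$ are kept.

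The *booleanization* $\mathrm B_n(\psi)$ of a sentence expands each quantifier into a disjunction or conjunction over the elements or subsets of $[n]$. It then replaces predicate-free atoms by their truth values, and each atom $s(t)$ by the variable $(s,i)$, where $i$ is the value of $t$.

**Lemma 2.** *For every WS1S sentence $\psi$ over the state predicates and every marking $M\subseteq\mathsf S\times[n]$,*

$$M\not\models\mathrm B_n(\psi^\sim)\iff\overline M\models\psi.$$

*Proof.* We use induction on the negation normal form of $\psi$, with values substituted for the free variables.

- For a predicate-free literal, both sides say that the literal is true.
- For $s(t)$, where $t$ has value $i$, both sides say that $(s,i)\notin M$. For $\neg s(t)$, both say that $(s,i)\in M$.
- Let $\psi$ be a disjunction or an existential formula. Then $\mathrm B_n(\psi^\sim)$ is the conjunction of the $\mathrm B_n(\chi^\sim)$ over the disjuncts or instances $\chi$ of $\psi$. By induction, it is false at $M$ exactly when $\overline M$ satisfies some $\chi$.
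- Let $\psi$ be a conjunction or a universal formula. Then $\mathrm B_n(\psi^\sim)$ is the corresponding disjunction. It is false at $M$ exactly when $\overline M$ satisfies every $\chi$. ∎

### 3.2 Traps as Accepting Runs

We identify $W\subseteq\mathsf S\times[n]$ with the word $W[0]\cdots W[n-1]$ over the alphabet $2^{\mathsf S}$, where $W[i]=\{s\mid(s,i)\in W\}$. A nondeterministic finite automaton $A=(Q,Q_0,F,\delta)$ *recognizes* a WS1S sentence $\phi$ over the state predicates if the nonempty words it accepts are exactly the models of $\phi$. By the Büchi–Elgot–Trakhtenbrot theorem [7], such an automaton can be computed for every $\phi$.

The *positivation* of $\phi$ describes a run of $A$, but tests only the predicates that belong to each letter:

$$\phi^\oplus=\exists (X_q)_{q\in Q}.\ \mathit{cover}\wedge\Big(\bigvee_{q\in Q_0}X_q(0)\Big)\wedge\forall x.\bigvee_{(q,\sigma,r)\in\delta}\Big(X_q(x)\wedge\mathit{next}_r(x)\wedge\bigwedge_{s\in\sigma}s(x)\Big).\tag{4}$$

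Here $\mathit{cover}$ says that every position lies in exactly one $X_q$, and

$$\mathit{next}_r(x)=\big(\mathrm{succ}(x)\ne x\wedge X_r(\mathrm{succ}(x))\big)\vee\big(\mathrm{succ}(x)=x\wedge r\in F\big),$$

where "$r\in F$" is a truth constant. Requiring a transition at the last position too is our second correction.

**Theorem 1.** *Let $\mathcal S$ be any system, and let $\phi=\mathit{Init}(\mathcal S)\wedge\mathit{Tr}(\Theta(\Gamma))$, with $\Theta(\Gamma)$ as in (2). Let $\phi^\oplus$ be given by (4), for any automaton $A$ recognizing $\phi$. Then, for every $n\ge1$,*

$$\mathit{TrapInv}(\mathcal N^n_{\mathcal S})\equiv\mathrm B_n\big((\phi^\oplus)^\sim\big).$$

*Proof.* For a marking $M$, we show that the following are equivalent.

- (a) $M$ falsifies $\mathrm B_n((\phi^\oplus)^\sim)$.
- (b) $\overline M\models\phi^\oplus$.
- (c) $A$ has an accepting run $q_0\xrightarrow{\sigma_0}\cdots\xrightarrow{\sigma_{n-1}}q_n$ with $\sigma_i\cap M[i]=\emptyset$ for all $i\in[n]$.
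- (d) Some model $W\subseteq\mathsf S\times[n]$ of $\phi$ is disjoint from $M$.
- (e) $M$ falsifies $\mathit{TrapInv}(\mathcal N^n_{\mathcal S})$.

Lemma 2 gives (a) ⇔ (b). Since $A$ recognizes $\phi$, setting $W[i]=\sigma_i$ gives (c) ⇔ (d). Lemma 1 gives (d) ⇔ (e).

For (b) ⇔ (c), note that $\bigwedge_{s\in\sigma}s(i)$ holds in $\overline M$ exactly when $\sigma\cap M[i]=\emptyset$. Given a run as in (c), the sets $X_q=\{i\in[n]\mid q_i=q\}$ therefore witness (4). Conversely, given witnesses for (4), let $q_i$ be the unique state with $i\in X_{q_i}$, so that $q_0\in Q_0$. A disjunct that holds at $x=i$ supplies a transition $(q_i,\sigma_i,r)$ with $\sigma_i\cap M[i]=\emptyset$. If $i<n-1$, then $r=q_{i+1}$. If $i=n-1$, then $r\in F$, and we take $q_n=r$. ∎

## 4 Varying the Construction

Nothing in this section is needed for Theorem 1. We use the fact that the equivalence of (a)–(d) holds for every sentence $\phi$ over the state predicates, since its proof does not mention traps.

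### 4.1 The Two Corrections

**Proposition 1.**

1. *If the guard $\mathit{min}_C$ is omitted from (2), there is a system for which (1) fails for every $n\ge1$.*
2. *If (4) is replaced by the formula printed in [6, §3.2], then (1) fails at $n=1$ for every system.*

*Proof.* (1) Take a type with the single rule $a\xrightarrow{p}a$ and a type with the single rule $b\xrightarrow{q}c$. The initial states are $a$ and $b$. Let

$$\Gamma=\big(\exists x.\,p(x)\big)\vee\big(\exists x\exists y.\,p(x)\wedge q(y)\big),$$

which obeys the syntactic restrictions of [6]. The only transitions are the singletons $\{(p,i)\}$. Hence $\{(b,0)\}$ is an IMT, and $M=\{a,c\}\times[n]$ falsifies the left side of (1).

A set that avoids $M$ and satisfies $\mathit{Init}(\mathcal S)$ is a nonempty subset of $\{b\}\times[n]$. Such a set violates the conjunct $\forall x\forall y.\,(a(x)\vee b(y))\to(a(x)\vee c(y))$ of the unguarded constraint. So (d) fails, and $M$ satisfies the right side of (1).

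(2) In the printed formula, every predicate occurs inside a conjunct of the form $\forall x\forall y.\,(y\le x\vee\cdots)$, which is true when $n=1$. By Lemma 2, the right side of (1) is then constant. The left side is not constant. It holds at the set of all places, and it fails at $\emptyset$ because the set of all places is an IMT. ∎

***Remark.*** One may instead keep the unguarded constraint and let *every* interaction be a transition. The proofs of Lemma 1 and Theorem 1 then apply with $\mathit{min}_C$ deleted. Every IMT of this larger net is an IMT of $\mathcal N^n_{\mathcal S}$, so omitting the guard can lose precision but not soundness. The two nets coincide when no interaction strictly contains another, as in the running example. ∎

### 4.2 Other Positivations

The specification of positivation in [6] asks for a *positive* sentence, in which predicates occur under an even number of negations, with the same minimal models as the input. Every sentence meeting this specification gives the same invariant. In particular, the result does not depend on how the printed formula is repaired to meet it.

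**Corollary 1.** *Theorem 1 remains true if $\phi^\oplus$ is replaced by any positive WS1S sentence $\psi$ over the state predicates that has the same minimal models as $\phi$.*

*Proof.* The models of a positive sentence are closed under supersets, and there are finitely many places. So $\overline M\models\psi$ exactly when $\overline M$ includes a minimal model of $\psi$, that is, a minimal model of $\phi$. This is equivalent to (d). Lemmas 1 and 2 conclude as before. ∎

The authors of [6] report that they did not find a positivation acting directly on formulae. The standard device of guessing subsets provides one. Let $\phi[X]$ be $\phi$ with each predicate $s$ replaced by a fresh set variable $X_s$. The sentence

$$\exists(X_s)_{s\in\mathsf S}.\ \phi[X]\wedge\forall x.\bigwedge_{s\in\mathsf S}\big(\neg X_s(x)\vee s(x)\big)$$

is positive. Its models are the supersets of models of $\phi$, so Corollary 1 applies. Since $\phi[X]$ is predicate-free, the dual of this sentence is

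$$\forall(X_s)_{s\in\mathsf S}.\ \phi[X]\to\exists x.\bigvee_{s\in\mathsf S}\big(X_s(x)\wedge s(x)\big).$$

Up to notation and the guard, this is formula (7) of [4] in the case of one successor.

## 5 Conclusions

With the two necessary corrections, the main theorem of [6] follows from comparing the markings that falsify its two sides: each side fails exactly when an initially marked trap avoids the marking. The same comparison relates the constructions of [6] and [4]. Both dualize a sentence asserting that a given set of places includes an initially marked trap. The first guesses an accepting run for that trap, and the second guesses the trap itself.

## References

1. K. R. Apt, D. Kozen. Limits for automatic verification of finite-state concurrent systems. *Information Processing Letters* 22(6), 307–309, 1986.
2. S. Bensalem, M. Bozga, T.-H. Nguyen, J. Sifakis. D-Finder: a tool for compositional deadlock detection and verification. CAV 2009.
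3. R. Bloem, S. Jacobs, A. Khalimov, I. Konnov, S. Rubin, H. Veith, J. Widder. *Decidability of Parameterized Verification*. Morgan & Claypool, 2015.
4. M. Bozga, J. Esparza, R. Iosif, J. Sifakis, C. Welzel. Structural invariants for the verification of systems with parameterized architectures. TACAS 2020. arXiv:2002.07672.
5. M. Bozga, R. Iosif, J. Sifakis. Checking deadlock-freedom of parametric component-based systems. TACAS 2019. arXiv:1805.10073.
6. M. Bozga, R. Iosif, J. Sifakis. Structural invariants for parametric verification of systems with almost linear architectures. arXiv:1902.02696, 2019.
7. J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 66–92, 1960.
8. Y. Crama, P. L. Hammer. *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge University Press, 2011.
9. J. Esparza, M. Raskin, C. Welzel. Computing parameterized invariants of parameterized Petri nets. *Fundamenta Informaticae* 187(2–4), 197–243, 2022.
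10. J. Esparza, M. Raskin, C. Welzel-Mohr. Regular model checking upside-down: an invariant-based approach. arXiv:2205.03060, 2022.
11. D. Kuperberg. Positive first-order logic on words and graphs. *Logical Methods in Computer Science* 19(3), 2023. arXiv:2201.11619.
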